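# A Short Proof for Lattice Submodular Maximization over Discrete Polymatroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular function on the integer lattice need not have diminishing returns along a single coordinate. Sahin, Buhmann and Krause maximize a monotone function of this kind over a discrete polymatroid with ratio $1-1/e$, up to an additive loss that measures the failure of diminishing returns. Their argument passes through the theory of continuous DR-submodular maximization. We give a short proof for the same algorithm that removes this theory. It uses no Hessian or smoothness constant of the relaxed objective and no reduction to matroids. It also gives a purely multiplicative discretization error and a slightly smaller additive loss.

## 1. Introduction

Submodular functions on the integer lattice model selection problems in which an item may be taken several times. For monotone set functions under a matroid constraint, continuous greedy followed by pipage rounding achieves the ratio $1-1/e$ (Calinescu et al., 2011). Soma and Yoshida (2018) extend this approach to polymatroids for lattice functions with diminishing returns, called *DR-submodular* functions. Ganz Rozenman et al. (2026) give a simple algorithm for the set case that needs no rounding, but it does not address the algorithm or the error term studied here.

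Sahin et al. (2020b) drop the diminishing returns assumption. They maximize the Generalized Multilinear Extension (GME) of Sahin et al. (2020a) and round the mean of the resulting distribution. Their argument uses the signs of the Hessian of the GME to invoke continuous DR-submodular maximization, which in turn needs concavity along nonnegative directions and a smoothness bound (Bian et al., 2017). It then compares the GME with a multilinear extension on a unit cube, invokes lossless matroid rounding, and splits the error into two terms. We know of no later proof. Their appendix was not available to us, so our comparison is with the argument in their Section 3 and the results it cites.

Our proof keeps their algorithm and their decomposition of the objective, and makes three simplifications.

1. **The continuous DR theory disappears.** Each partial derivative of the GME is the expectation of a nonnegative function, and a short step can shrink probabilities only by a controlled factor. This observation and one telescoping sum analyze the whole continuous phase. They also avoid a gap in the route through DR theory (Section 4).
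2. **No matroid is constructed.** We justify the rounding directly in the polymatroid, by a chord inequality and Jensen's inequality.
3. **The error is not split.** A single use of $j^2\le(k-1)j$, for $0\le j\le k-1$, bounds it both on average and in every run.

The only result about submodularity that we use without proof is the standard inequality description of a discrete polymatroid.

## 2. Problem Setting

Let $V=\{1,\dots,n\}$, $k\ge2$, $K=k-1$ and $\mathcal X=\{0,\dots,K\}^V$. Write $x(S)=\sum_{i\in S}x_i$ and $|x|=x(V)$. The vector $x_{i\leftarrow j}$ is $x$ with its $i$th coordinate set to $j$, and $e_i$ is the $i$th unit vector. A function $f:\mathcal X\to\mathbb R$ is

- **lattice submodular** if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ for all $x,y$;
- **DR-submodular** if each increment $f(x+e_i)-f(x)$ is nonincreasing in every coordinate of $x$;
- **monotone** if $x\le y$ implies $f(x)\le f(y)$.

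Throughout, $f$ is monotone and lattice submodular, with $f(0)=0$.

### Discrete Polymatroids

A discrete polymatroid is a nonempty down-closed set $\mathcal M\subseteq\mathcal X$ with the following property: if $x,y\in\mathcal M$ and $|x|<|y|$, then $x+e_i\in\mathcal M$ for some $i$ with $x_i<y_i$. For such a set there is an integer-valued submodular function $r$ on $2^V$ with

$$\mathcal P:=\operatorname{conv}\mathcal M=\{x\ge0:\ x(S)\le r(S)\text{ for all }S\subseteq V\},\qquad \mathcal P\cap\mathbb Z^V=\mathcal M \tag{1}$$

(Herzog and Hibi, 2002, Proposition 1.2 and Theorem 3.4).

## 3. Maximization Over a Discrete Polymatroid

Let $\mathrm{OPT}=\max_{x\in\mathcal M}f(x)$. We record two properties of the gradient of the GME, state what each phase of the algorithm achieves, and combine the two phases. All proofs are in Appendix A.

### 3.1. The GME and its Gradient

Let $\Delta$ be the set of nonnegative arrays $\rho=(\rho_{ij})_{i\in V,\,1\le j\le K}$ for which $\rho_{i0}:=1-\sum_{j=1}^K\rho_{ij}$ is nonnegative for every $i$. Under $\mathbb E_\rho$, the random vector $R$ has independent coordinates with $\Pr(R_i=j)=\rho_{ij}$. The GME and the mean map are

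$$F(\rho)=\mathbb E_\rho f(R),\qquad T(\rho)=\mathbb E_\rho R .$$

Let $\delta_z\in\Delta$ represent the point mass at $z\in\mathcal X$, so that $\delta_0=0$. The polynomial $F$ is affine in each row of $\rho$, and

$$\frac{\partial F}{\partial\rho_{ij}}(\rho)=\mathbb E_\rho\big[f(R_{i\leftarrow j})-f(R_{i\leftarrow0})\big]. \tag{2}$$

**Proposition 1.** *Let $\rho,\sigma\in\Delta$.*

*(a) For every $z\in\mathcal X$, we have $\langle\nabla F(\rho),\delta_z\rangle\ge f(z)-F(\rho)$.*

*(b) If $c\ge0$ and $\sigma_{ij}\ge c\rho_{ij}$ for all $i$ and all $0\le j\le K$, then $\nabla F(\sigma)\ge c^n\nabla F(\rho)$ coordinatewise.*

Part (a) averages a form of the lattice inequalities of Soma et al. (2014), as Calinescu et al. (2011) do with the corresponding inequality for sets. Part (b) replaces smoothness. Calinescu et al. also control the discretization multiplicatively, for directions chosen by expected marginal gains. Part (b) does so for the gradient directions used here.

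### 3.2. Maximizing and Rounding

**The continuous phase.** The relaxed feasible set is the polytope $\Omega=\{\rho\in\Delta:T(\rho)\in\mathcal P\}$.

> **Algorithm 1** (Sahin et al., 2020b), with $N$ iterations and $\rho^0=0$.
>
> 1. For $t=0,\dots,N-1$, choose $v^t\in\arg\max_{v\in\Omega}\langle\nabla F(\rho^t),v\rangle$ and set $\rho^{t+1}=\rho^t+v^t/N$.
> 2. Set $\rho^*=\rho^N$ and $x_{\mathrm F}=T(\rho^*)$.
> 3. Return $x_{\mathrm I}=\mathrm{Round}(x_{\mathrm F})$.

**Proposition 2.** *Let $\varepsilon_N=n(1+\ln N)/N$. Then $\rho^*\in\Omega$ and $F(\rho^*)\ge(1-1/e-\varepsilon_N)\,\mathrm{OPT}$.*

**The rounding phase.** Round is randomized pipage rounding (Ageev and Sviridenko, 2004; Calinescu et al., 2011; Chekuri et al., 2009), written directly for $\mathcal P$. Fix a unit cube $C=\prod_i[a_i,a_i+1]$ that contains $x_{\mathrm F}$ and has its vertices in $\mathcal X$. Put $Q=\mathcal P\cap C$. Starting from $x=x_{\mathrm F}$, repeat the following until $x$ is integral.

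- Choose $d=e_i-e_j$ for two distinct fractional coordinates $i,j$, or $d=e_i$ if $i$ is the only fractional coordinate, such that $x\pm\eta d\in Q$ for some $\eta>0$.
- Move to a random endpoint of the segment $(x+\mathbb Rd)\cap Q$, with probabilities that make the mean equal to $x$.

For $g:\mathcal X\to\mathbb R$, let $G$ be the polynomial that is affine in each variable and agrees with $g$ at the vertices of $C$. On $C$, this is the extension of Soma and Yoshida (2018).

**Proposition 3.** *Let $\rho\in\Omega$ and $x_{\mathrm F}=T(\rho)$.*

*(a) Round is well defined and stops after at most $n$ moves. Its output satisfies $x_{\mathrm I}\in\mathcal M$, $\mathbb E x_{\mathrm I}=x_{\mathrm F}$ and $|x_{\mathrm F}|-|x_{\mathrm I}|\le1$.*

*(b) If $g$ is DR-submodular, not necessarily monotone, then $\mathbb E_\rho\, g(R)\le G(x_{\mathrm F})\le\mathbb E\,g(x_{\mathrm I})$.*

The chain in (b) is the one used by Sahin et al. (2020b). The tight-set and convexity arguments in our proof are the standard ones for pipage rounding.

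### 3.3. The Distance Parameter

The theorem concerns a decomposition $f=g+\lambda\|\cdot\|^2$ with $g$ DR-submodular, an idea that Sahin et al. (2020b) take from McMeel and Parpas (2019). Subtracting $\lambda\|x\|^2$ leaves the mixed second differences of $f$ unchanged and lowers the pure ones by $2\lambda$. Hence $\lambda$ is admissible exactly when

$$f(x+2e_i)-2f(x+e_i)+f(x)\le2\lambda\qquad\text{whenever }x,\ x+2e_i\in\mathcal X .$$

We allow every admissible $\lambda$. Algorithm 1 does not use its value.

### 3.4. The Guarantee

**Theorem 1** (Sahin et al., 2020b, Theorem 1). *Suppose $f=g+\lambda\|\cdot\|^2$ with $g$ DR-submodular. Run Algorithm 1 and put $D=\mathbb E_{\rho^*}\|R\|^2-\|x_{\mathrm I}\|^2$. Then $x_{\mathrm I}\in\mathcal M$ and*

$$\mathbb E f(x_{\mathrm I})\ \ge\ \Big(1-\frac1e-\varepsilon_N\Big)\mathrm{OPT}-\lambda\,\mathbb E D. \tag{3}$$

*Moreover, $\mathbb E D\le n(k-1)^2/4$. If $n\ge2$, then $D\le nk^2/4$ in every run.*

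The original bound on $D$ is $nk^2/4+n$. The original statement omits the expectation, the vanishing term $\varepsilon_N$ and the condition $n\ge2$. Section 4 shows why these qualifications are needed for Algorithm 1. In the limit, and with deterministic rounding, the inequality holds exactly as originally printed.

**Corollary 1.1.** *Let $\rho^*$ be a limit point of the fractional solutions of Algorithm 1 as $N\to\infty$, or a maximizer of $F$ on $\Omega$. Round $T(\rho^*)$ by always moving to an endpoint with the larger value of $G$. Then*

$$f(x_{\mathrm I})\ge\Big(1-\frac1e\Big)\mathrm{OPT}-\lambda\big(\mathbb E_{\rho^*}\|R\|^2-\|x_{\mathrm I}\|^2\big),$$

*and for $n\ge2$ the last bracket is at most $nk^2/4$.*

The rounding analysis does not use monotonicity. It therefore also transfers any fractional guarantee for a non-monotone objective, as in the non-monotone corollary of Sahin et al. (2020b). We do not treat the continuous phase of that separate result.

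## 4. Examples

**A gap in the route through DR theory.** The analysis of Bian et al. (2017) assumes monotonicity on a box and evaluates the objective at the join of two feasible points. However, $\Delta$ is not closed under joins, and $F$ need not be monotone outside $\Delta$. Take $n=2$, $k=3$ and $f(x)=1$ for all $x\ne0$. Then

$$F(\rho)=1-(1-\rho_{11}-\rho_{12})(1-\rho_{21}-\rho_{22})$$

equals $1$ at $\delta_{(1,1)}$ and at $\delta_{(2,2)}$, but equals $0$ at their join. That route thus needs an additional argument. Our proof takes joins only in $\mathcal X$.

**The qualifications in Theorem 1.** Let $k=2$ and $\lambda=0$. Select entries of an $m\times m$ array, at most one per column, and let $f$ count the rows used. Then $\mathrm{OPT}=m$.

- If $N\le m$, each iteration may select an entire unused row, which gives $f(x_{\mathrm I})\le N$. So a discretization term is needed.
- If $m=2$, every $v^t$ may have all entries equal to $1/2$, for any $N$. Then $f(x_{\mathrm I})=1<2(1-1/e)$ with probability $1/2$. So the expectation is needed.

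Finally, take $n=1$, $k=5$, $f=0$ and $\mathcal M=\mathcal X$. Then $\rho^*$ may be supported on $\{0,4\}$ with mean $2.9$. The outcome $x_{\mathrm I}=2$ has $D=7.6>k^2/4+1$. So for $n=1$, even the original bound on $D$ holds only on average.

## 5. Conclusion

The guarantee does not depend on the DR-submodularity of the GME. The continuous phase needs only the gradient formula (2) and one lattice inequality. Diminishing returns enter only in the rounding, through the discrete function $g$.

## A. Proofs

### Proof of Proposition 1

(a) Let $y\ge x$. The join of $y$ and $x_{i\leftarrow z_i}$ is $y\vee z_ie_i$, and their meet is at least $x_{i\leftarrow0}$. By submodularity and monotonicity,

$$f(y\vee z_ie_i)-f(y)\le f(x_{i\leftarrow z_i})-f(x_{i\leftarrow0}).$$

Let $y$ go from $x$ to $x\vee z$ one coordinate at a time, and add these inequalities:

$$f(z)-f(x)\le f(x\vee z)-f(x)\le\sum_i\big[f(x_{i\leftarrow z_i})-f(x_{i\leftarrow0})\big].$$

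Now put $x=R$, take expectations and use (2).

(b) Every outcome of $R$ is at least $c^n$ times as likely under $\sigma$ as under $\rho$, and the integrand in (2) is nonnegative. ∎

### Proof of Proposition 2

The iterate $\rho^t$ is the average of $t$ points of $\Omega$ and $N-t$ copies of $\delta_0$. Hence $\rho^t\in\Omega$ and $\rho^t_{i0}\ge(N-t)/N$.

Along the segment from $\rho^t$ to $\rho^{t+1}$, only the probabilities of level $0$ can decrease, each by at most $1/N$. So Proposition 1(b) applies to $\rho^t$ and any $\sigma$ on this segment, with $c=1-\frac1{N-t}$. Put $q_t=(1-\frac1{N-t})^n$. By the mean value theorem and $v^t\ge0$, some such $\sigma$ satisfies

$$F(\rho^{t+1})-F(\rho^t)=\frac1N\langle\nabla F(\sigma),v^t\rangle\ge\frac{q_t}N\langle\nabla F(\rho^t),v^t\rangle\ge\frac{q_t}N\big(\mathrm{OPT}-F(\rho^t)\big).$$

The last step uses the choice of $v^t$ and Proposition 1(a) for an optimal $z$, since $\delta_z\in\Omega$. Iterating from $F(\rho^0)=0$ gives

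$$\mathrm{OPT}-F(\rho^N)\le\mathrm{OPT}\prod_{t=0}^{N-1}(1-q_t/N)\le e^{-q}\,\mathrm{OPT},$$

where $q\in[0,1]$ is the average of the $q_t$. Bernoulli's inequality gives $q_t\ge1-n/(N-t)$, so $1-q\le\varepsilon_N$. Thus $e^{-q}\le e^{-1}+(1-q)\le e^{-1}+\varepsilon_N$. ∎

### Proof of Proposition 3

(a) Call $S$ *tight* if $x(S)=r(S)$. Only tight sets can obstruct a small change of the fractional coordinates. If $A$ and $B$ are tight, then so is $A\cap B$, because

$$r(A\cap B)\le r(A)+r(B)-r(A\cup B)\le x(A\cap B).$$

If no tight set contains a fractional coordinate, any direction of the prescribed form works. Otherwise, let $S$ be minimal among the tight sets containing one. Since $r(S)$ is an integer, $S$ contains two fractional coordinates $i,j$. By minimality, a tight set containing either of them contains all of $S$. So $d=e_i-e_j$ works.

Each move lowers the dimension of the smallest face of $Q$ containing $x$. Hence there are at most $n$ moves, and the output is in $\mathcal M$ by (1). Every move preserves the mean. The sum $|x|$ can change only once a single fractional coordinate remains, and that coordinate stays in an interval of length $1$.

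(b) Let $Y$ be independent of $R$, with independent coordinates $Y_i\in\{a_i,a_i+1\}$ and mean $x_{\mathrm F}$. Then $\mathbb E g(Y)=G(x_{\mathrm F})$.

Replace $R_i$ by $Y_i$, one coordinate at a time. With the other coordinates fixed, $g$ is a concave sequence $h$ in coordinate $i$. Let $\ell$ be the affine function that agrees with $h$ at $a_i$ and $a_i+1$. These points are consecutive, so $h\le\ell$ on all of $\{0,\dots,K\}$. Since $R_i$ and $Y_i$ have the same mean,

$$\mathbb E h(R_i)\le\mathbb E\ell(R_i)=\mathbb E\ell(Y_i)=\mathbb E h(Y_i).$$

No replacement lowers the expectation, which proves the first inequality.

On $C$, the derivative $\partial_i\partial_jG$ for $i\ne j$ is an average of mixed second differences of $g$, so it is nonpositive. Also $\partial_i^2G=0$. Thus $G$ is convex along $e_i-e_j$ and affine along $e_i$. By Jensen's inequality, no move lowers the expectation of $G$. Since $G(x_{\mathrm I})=g(x_{\mathrm I})$, the second inequality follows. ∎

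### Proof of Theorem 1

Proposition 3(b), applied to $g=f-\lambda\|\cdot\|^2$, reads

$$\mathbb E f(x_{\mathrm I})\ge F(\rho^*)-\lambda\,\mathbb E D.$$

Together with Proposition 2, this gives (3). Next use $R_i^2\le KR_i$, as in the usual proof of Popoviciu's variance inequality:

$$D\le K|x_{\mathrm F}|-\|x_{\mathrm I}\|^2=K\big(|x_{\mathrm F}|-|x_{\mathrm I}|\big)+\sum_i x_{\mathrm I,i}\,(K-x_{\mathrm I,i})\le K\big(|x_{\mathrm F}|-|x_{\mathrm I}|\big)+\frac{nK^2}4 .$$

By Proposition 3(a), the difference $|x_{\mathrm F}|-|x_{\mathrm I}|$ has mean $0$ and is at most $1$. Hence $\mathbb E D\le nK^2/4$. For $n\ge2$, every run has $D\le K+nK^2/4\le nk^2/4$. ∎

### Proof of Corollary 1.1

The set $\Omega$ is compact and $F$ is continuous, so Proposition 2 gives $\rho^*\in\Omega$ and $F(\rho^*)\ge(1-1/e)\,\mathrm{OPT}$. A convex function on a segment attains its maximum at an endpoint, so the deterministic moves never lower $G$. Thus $g(x_{\mathrm I})\ge G(x_{\mathrm F})\ge\mathbb E_{\rho^*}g(R)$, and substituting $g=f-\lambda\|\cdot\|^2$ gives the claim. The bound $D\le nk^2/4$ was proved for every sequence of moves. ∎
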